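# Stability of the Persistence Scale-Space Kernel beyond the 1-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reininghaus, Huber, Bauer and Kwitt proved that the persistence scale-space kernel is stable with respect to the 1-Wasserstein distance. We show that the kernel is more stable than that distance. Up to an error of third order, short bars influence it only through a weak norm of the Betti curve. On every finite cell complex, this leads to a Lipschitz bound governed by the total variation of a perturbation, where the known bound uses its $\ell_1$ norm. For functions with $s>d$ derivatives on a $d$-dimensional domain, we obtain Hölder stability with exponent $(s-d)/(s-1)$ in the gradient of the perturbation. This exponent is optimal. The 1-Wasserstein distance admits no exponent above $(s-d)/s$, in whatever norm the perturbation is measured.

## 1. Introduction

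A topological learning pipeline has two stages. An image or a function on a surface is first summarized by its persistence diagram. A feature map then sends the diagram to a Hilbert space, where kernel methods apply. The scale-space kernel $k_\sigma$ of Reininghaus et al. [1] is a standard choice for the second stage. Their main theorem says that its feature map is Lipschitz for the 1-Wasserstein distance $d_{W,1}$. They close by asking for a guarantee that reaches back to the data.

One can obtain such a guarantee by estimating $d_{W,1}$ in terms of the data, but this loses information. Suppose that an image carries a faint texture, so that its diagram has many short bars, and that the illumination changes slowly across the image. Every short bar moves, and $d_{W,1}$ charges for each of them. The feature vector turns out to move much less.

**Contribution.** We strengthen the stability theorem of [1] for diagrams, for discrete data and for smooth data.

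- For diagrams, we replace $d_{W,1}$ by a smaller quantity, in which the cost of moving a short bar is damped by the square of its length (Theorem 3).
- For a perturbation $u=g-f$ of a filtration on any finite cell complex, we prove
$$d_{k_\sigma}(D_f,D_g)\le \frac C\sigma\big(V(u)+N_\sigma(D_f)\|u\|_\infty\big)$$
with an absolute constant (Theorem 6). Here $V$ is a total variation, and $N_\sigma$ is the effective number of bars at the scale of the kernel.
- For smooth data, we determine the optimal Hölder exponent and show that no argument passing through $d_{W,1}$ can reach it (Theorems 7 and 9).

## 2. Related work

Earlier stability results fall into two groups, one for each stage of the pipeline.

The first group compares feature vectors with diagrams. Bounds by $d_{W,1}$ are known for persistence images [2] and the sliced Wasserstein distance [3], and Bubenik [4] gives Wasserstein bounds for landscapes. Divol and Lacombe [5] study additive feature maps in general by viewing diagrams as measures. We borrow this view in Appendix B. No nontrivial additive kernel is stable for $d_{W,p}$ with $p>1$ [1]. Kusano et al. [6] and Divol and Polonik [7] obtain stronger stability by choosing weights that suppress short bars. We leave the kernel unchanged and apply their weighting idea to a remainder term.

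The second group compares diagrams with data. Cohen-Steiner et al. [8] deduce Wasserstein estimates from bounds on total persistence. Buhovsky et al. [9] show that a Sobolev function of order $s$ has $O(\delta^{-d/s})$ bars longer than $\delta$. Together, these give Hölder exponents up to $1-d/s$ for $d_{W,1}$; see Perez [10], who also studies Betti curves. For cell complexes, Skraba and Turner [11] bound $d_{W,1}$ by the $\ell_1$ norm of the perturbation, and they draw the consequences for linear representations.

Composed with [1], the results of the second group are the closest earlier guarantees for $k_\sigma$, and Sec. 5 compares ours with them. Our proofs also use stability of kernels and cokernels, an idea from [12]. The combination of local polynomial approximation with Mayer–Vietoris sequences follows Yomdin [13] and [9].

## 3. Background

We fix a coefficient field and a homological degree $q$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $\sigma$.

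**Persistence diagrams.** A point $x=(b,e)$ of a diagram represents a bar of length $\ell(x)=e-b$. As in [1], unbounded bars are left out. Let $\mathcal D$ be the set of countable diagrams whose total persistence $\operatorname{Pers}(D)=\sum_{x\in D}\ell(x)$ is finite. The *Betti curve* of $D$ is $\beta_D=\sum_{(b,e)\in D}\mathbf 1_{[b,e)}$. We write
$$d_{W,1}(F,G)=\inf_\gamma\sum_{x\in F}\|x-\gamma x\|_\infty,\qquad d_B(F,G)=\inf_\gamma\sup_{x\in F}\|x-\gamma x\|_\infty,$$
where $\gamma$ runs over bijections of the diagrams augmented by the diagonal. The space $(\mathcal D,d_{W,1})$ is complete [14].

**Persistence modules.** Unless stated otherwise, our modules $M=(M_t)_{t\in\mathbb R}$ vanish for very negative $t$ and have finitely many bars. The number of bars, bounded or not, is $\#M$. Notation for diagrams, when applied to $M$, refers to its bounded bars. The delayed module is $M[\mu]_t=M_{t-\mu}$. We use two theorems.

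- *Induced matchings* [15]. The bars of a submodule or quotient of $M$ can be assigned injectively to bars of $M$ that contain them.
- *Algebraic stability* [15, 16]. The bars of two $\mu$-interleaved modules can be partially matched so that matched endpoints differ by at most $\mu$ and unmatched bars have length at most $2\mu$. The resulting bound $d_B\le\mu$ also holds when one or both modules come from continuous functions on a compact polyhedron.

These have the following consequences.

**(P1)** If $M'\to M\to M''$ is exact, then $\#M\le\#M'+\#M''$. Indeed, induced matchings reduce this to short exact sequences. Over a finite set of parameters, the number of bars is the minimal number of generators, which is subadditive.

**(P2)** For a morphism $\iota\colon M'\to M$, we have $d_{W,1}(M',M)\le\int(\dim\ker\iota_t+\dim\operatorname{coker}\iota_t)\,dt$. To see this, match the bars of $\operatorname{im}\iota$ into those of $M'$ and of $M$. The integral is the total length left uncovered.

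**(P3)** If $M,M'$ are $\mu$-interleaved and have at most $n$ bars each, then $\int|\dim M_t-\dim M'_t|\,dt\le4n\mu$.

**The kernel.** Let $\Omega$ be the half plane above the diagonal, and let $\Gamma_x(y)=(4\pi\sigma)^{-1}e^{-|y-x|^2/4\sigma}$. The feature map of [1] is
$$\Phi_\sigma(D)=\sum_{x\in D}\phi(x),\qquad \phi(b,e)=\big(\Gamma_{(b,e)}-\Gamma_{(e,b)}\big)\big|_\Omega\in L_2(\Omega).$$
It defines $k_\sigma(F,G)=\langle\Phi_\sigma(F),\Phi_\sigma(G)\rangle$ and $d_{k_\sigma}(F,G)=\|\Phi_\sigma(F)-\Phi_\sigma(G)\|$. The map $\phi\colon\mathbb R^2\to L_2(\Omega)$ is smooth and antisymmetric. By scaling,
$$\|\nabla^j\phi\|\le C\sigma^{-(j+1)/2}\qquad(0\le j\le3).\tag{1}$$

**Stability.** We denote by $D_f$ the diagram of the sublevel sets of $f$. A function on the cells of a complex is *monotone* if its sublevel sets are subcomplexes.

**Theorem 1** (Reininghaus et al. [1]). *For finite diagrams, $d_{k_\sigma}(F,G)\le(2\sigma\sqrt\pi)^{-1}d_{W,1}(F,G)$.*

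**Theorem 2** (Skraba and Turner [11]). *For monotone functions on a finite CW complex $K$, we have $d_{W,1}(D_f,D_g)\le\sum_{\alpha\in K}|f(\alpha)-g(\alpha)|$.*

## 4. Stability beyond the Wasserstein distance

A single bar already shows that Theorem 1 leaves room. For $F=\{(0,\ell)\}$ and $G=\{(\varepsilon,\ell+\varepsilon)\}$, the closed formula for $k_\sigma$ in [1] gives
$$d_{k_\sigma}(F,G)^2=\frac1{4\pi\sigma}\big(1-e^{-\varepsilon^2/4\sigma}\big)\big(1-e^{-\ell^2/4\sigma}\big).\tag{2}$$
For small $\varepsilon$ and $\ell$, the kernel distance has order $\varepsilon\ell$, while $d_{W,1}=\min(\varepsilon,\ell)$. The difficulty is to retain this gain when the data are shifted by different amounts in different places, since births and deaths then change partners. We will

1. isolate the first-order contribution of short bars,
2. estimate it when one part of a filtration is delayed against the rest, and
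3. apply the estimate to cell complexes and to smooth functions.

### 4.1 Persistence diagrams

**Definition 1.** For $D\in\mathcal D$ and $\beta\in L_1(\mathbb R)$, put
$$N_\sigma(D)=\sum_{x\in D}\min\Big\{1,\frac{\ell(x)}{\sqrt\sigma}\Big\},\qquad \|\beta\|_\sigma=\sup\Big\{\int\beta\psi:\ |\psi|\le1,\ \operatorname{Lip}\psi\le\sigma^{-1/2}\Big\}.$$

Thus $N_\sigma(D)$ is at most the number of bars, and at most $\operatorname{Pers}(D)/\sqrt\sigma$. Since $\phi$ vanishes on the diagonal, (1) shows that $\Phi_\sigma$ is defined on all of $\mathcal D$, with
$$\|\Phi_\sigma(D)\|\le C\sigma^{-1/2}N_\sigma(D).\tag{3}$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $F,G\in\mathcal D$ and $\sigma>0$,*
$$d_{k_\sigma}(F,G)\le\frac C\sigma\Big(\|\beta_F-\beta_G\|_\sigma+\inf_\gamma\sum_{x\in F}\min\Big\{1,\frac{\max(\ell(x),\ell(\gamma x))^2}{\sigma}\Big\}\|x-\gamma x\|_\infty\Big).\tag{4}$$
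*In particular,*
$$d_{k_\sigma}(F,G)\le\frac C\sigma\Big(\|\beta_F-\beta_G\|_\sigma+\big(N_\sigma(F)+N_\sigma(G)\big)\,d_B(F,G)\Big).\tag{5}$$

*Proof.* Antisymmetry gives $\partial_1\phi(t,t)=-\partial_2\phi(t,t)$ and $\partial_1\partial_2\phi(t,t)=0$. Define
$$\chi(t)=\partial_2\phi(t,t),\qquad R(b,e)=\phi(b,e)-\int_b^e\chi(t)\,dt.$$
Then $R$ vanishes on the diagonal, and
$$\Phi_\sigma(D)=\int\beta_D(t)\chi(t)\,dt+\sum_{x\in D}R(x).$$
For a unit vector $\xi\in L_2(\Omega)$, the function $\langle\chi,\xi\rangle$ is bounded by $C/\sigma$ and has Lipschitz constant at most $C\sigma^{-3/2}$. Hence
$$\Big\|\int(\beta_F-\beta_G)\chi\Big\|\le \frac C\sigma\|\beta_F-\beta_G\|_\sigma.$$

The derivatives of the remainder are
$$\partial_1R(b,e)=\partial_1\phi(b,e)-\partial_1\phi(b,b),\qquad\partial_2R(b,e)=\partial_2\phi(b,e)-\partial_2\phi(e,e).\tag{6}$$
The mixed derivative of $\phi$ vanishes on the diagonal, so Taylor's formula and (1) give
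$$\|\nabla R(x)\|\le \frac C\sigma\min\{1,\ell(x)^2/\sigma\}.$$
Integrate this along the segment from $x$ to $\gamma x$, on which $\ell$ is affine, and sum over $x$. This proves (4). For any $\gamma$, the weights in (4) sum to at most $N_\sigma(F)+N_\sigma(G)$, which proves (5). ∎

Since $\|\beta_F-\beta_G\|_\sigma\le\|\beta_F-\beta_G\|_{L_1}\le2d_{W,1}(F,G)$, the bracket in (4) is at most $3d_{W,1}(F,G)$. So Theorem 3 contains Theorem 1, up to the value of the constant, and extends it to $\mathcal D$.

### 4.2 Delaying part of a filtration

It remains to control the Betti curve in terms of the data. If a space consists of two disjoint parts and one of them is delayed, then the bars of that part are simply translated. The next definition allows the parts to interact in a limited way.

**Definition 2.** A module $M'$ arises from $M$ by a *slide of length $\mu>0$ and defect $n$* if there are modules $A,B$ and a commutative diagram
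$$\begin{array}{ccccc}A[\mu]\oplus B[\mu]&\longrightarrow&A[\mu]\oplus B&\longrightarrow&A\oplus B\\ \big\downarrow{\scriptstyle\iota[\mu]}&&\big\downarrow{\scriptstyle\iota'}&&\big\downarrow{\scriptstyle\iota}\\ M[\mu]&\longrightarrow&M'&\longrightarrow&M\end{array}$$
with the following properties:

- the upper row consists of structure maps and identities;
- the composites $M[\mu]\to M'\to M$ and $M'[\mu]\to M[\mu]\to M'$ are structure maps;
- the kernels and cokernels of $\iota$ and $\iota'$ have at most $n$ bars each.

**Lemma 4.** *For such a slide,*
$$|N_\sigma(M')-N_\sigma(M)|\le\frac{12n\mu}{\sqrt\sigma},\qquad\|\beta_{M'}-\beta_M\|_\sigma\le14n\mu+2\mu N_\sigma(M).$$

*Proof.* Fix $\delta>0$ and let $(TM)_t=\ker(M_t\to M_{t+\delta})$. The functor $T$ is additive and left exact, and it commutes with delays. It removes unbounded bars. From a bounded bar of length $\ell$, it keeps the final part of length $\min(\ell,\delta)$.

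The kernel of $T\iota$ is a submodule of $\ker\iota$, so it has at most $n$ bars. Let $I=\operatorname{im}\iota$. By the snake lemma, the cokernel of $T(A\oplus B)\to TI$ embeds in a quotient of $(\ker\iota)[-\delta]$. Also, $TM/TI$ embeds in $\operatorname{coker}\iota$. By (P1), the cokernel of $T\iota$ has at most $2n$ bars. The same bounds hold for $T\iota'$.

Applying $T$ to the diagram shows that the kernels of $T\iota$ and $T\iota'$ are $\mu$-interleaved, and so are the cokernels. Now
$$\dim TM=\dim TA+\dim TB-\dim\ker T\iota+\dim\operatorname{coker}T\iota,$$
and similarly for $M'$. Subtracting and using (P3), we get
$$\dim TM'-\dim TM=\dim TA[\mu]-\dim TA+r,\qquad\|r\|_{L_1}\le12n\mu.\tag{7}$$

First take $\delta=\sqrt\sigma$, so that $\int\dim TM=\sqrt\sigma\,N_\sigma(M)$. Integrating (7) proves the first claim. Left exactness also gives
$$N_\sigma(A)\le N_\sigma(M)+N_\sigma(\ker\iota)\le N_\sigma(M)+n.$$

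Next take $\delta$ larger than the lengths of all bounded bars of $M$, $M'$ and $A$. Then (7) is an identity between Betti curves, almost everywhere. For $\psi$ as in Definition 1, a bounded bar $(b,e)$ of $A$ contributes
$$\Big|\int_0^\mu\big(\psi(e+t)-\psi(b+t)\big)\,dt\Big|\le\mu\min\Big\{2,\frac{e-b}{\sqrt\sigma}\Big\}.\tag{8}$$
These contributions sum to at most $2\mu N_\sigma(A)\le 2\mu(N_\sigma(M)+n)$, which proves the second claim. ∎

**Lemma 5.** *Suppose that $M'$ arises from $M[a]$ by finitely many slides, of lengths $\mu_j$ and defects $n_j$. Assume $|a|\le\varepsilon$, $\sum\mu_j\le2\varepsilon$ and $\sum n_j\mu_j\le v$. Then, with an absolute constant,*
$$d_{k_\sigma}(M,M')\le\frac C\sigma\big(v+\min(\varepsilon,\sqrt\sigma)\,N_\sigma(M)\big).$$

*Proof.* By Lemma 4, every module in the chain satisfies $N_\sigma\le N^*:=N_\sigma(M)+12v/\sqrt\sigma$. If $\varepsilon\ge\sqrt\sigma$, the claim follows from (3).

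Suppose that $\varepsilon<\sqrt\sigma$. By the calculation in (8), the initial translation changes the Betti curve by at most $2\varepsilon N^*$ in the norm $\|\cdot\|_\sigma$. Lemma 4 then gives $\|\beta_{M'}-\beta_M\|_\sigma\le14v+6\varepsilon N^*$. Algebraic stability gives $d_B(M,M')\le3\varepsilon$. Now apply (5), and note that $\varepsilon N^*\le\varepsilon N_\sigma(M)+12v$. ∎

### 4.3 Cell complexes

Let $K$ be a finite CW complex. Call a $q$-cell $\alpha$ and a $(q+1)$-cell $\tau$ *incident* if $\alpha$ has a nonzero coefficient in $\partial\tau$. The following notion is modeled on the gradients of Hajłasz [17].

**Definition 3.** The *variation* $V(u)$ of a function $u$ on the cells of $K$ is the least total weight $\sum w$ of a function $w\ge0$ on the $q$- and $(q+1)$-cells such that
$$|u(\alpha)-u(\tau)|\le w(\alpha)+w(\tau)\quad\text{for all incident }\alpha,\tau.$$

The variation vanishes on constants, and the choice $w=|u|$ gives $V(u)\le\|u\|_{\ell_1}$.

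For images and meshes, $f$ and $g$ are given on vertices and extended to cells by taking maxima. On a cell $\tau$ and on its faces, $u=g-f$ then lies between its extreme values on the vertices of $\tau$. Hence $V(u)$ is at most the sum, over all $(q+1)$-cells, of the oscillation of $u$ on their vertices. For a $d$-dimensional image, this is at most $C_d\sum_{\text{edges }xy}|u(x)-u(y)|$, a multiple of the usual total variation.

**Theorem 6.** *There is an absolute constant $C$ such that, for all monotone functions $f,g$ on a finite CW complex, with $u=g-f$,*
$$d_{k_\sigma}(D_f,D_g)\le\frac C\sigma\big(V(u)+N_\sigma(D_f)\|u\|_\infty\big).\tag{9}$$
*More generally, for every $\lambda\ge0$,*
$$d_{k_\sigma}(D_f,D_g)\le\frac C\sigma\Big(V(u)+\lambda N_\sigma(D_f)+\sum_{\alpha\in K}(|u(\alpha)|-\lambda)_+\Big).\tag{10}$$

*Proof.* With $K_t=\{f\le t\}$, let $M(f)_t=C_q(K_t)/\partial C_{q+1}(K_t)$. This module has a generator $\alpha$ at time $f(\alpha)$ for each $q$-cell, and a relation $\partial\tau$ at time $f(\tau)$ for each $(q+1)$-cell. It contains $H_q(K_t)$, and the quotient $\partial C_q(K_t)$ has injective structure maps. So $M(f)$ and $H_q(K_t)$ have the same submodule of elements that eventually die. The bounded bars of $M(f)$ therefore form $D_f$.

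From now on we consider only cells of dimensions $q$ and $q+1$. The monotone functions $f_a=\min(g,f+a)$ lead from $f+\min u$ to $g$ as $a$ runs through $[\min u,\max u]$. Let $w$ attain $V(u)$, and subdivide this interval at all values of $u$ and $u\pm w$ that lie in it.

Consider one piece $[a,a+\mu]$. For any $z$ in its interior, put
$$U=\{u>z\},\qquad S=\{|u-z|\le w\}.$$
These sets do not depend on $z$, and $f_{a+\mu}=f_a+\mu\mathbf 1_U$. If exactly one of two incident cells $\alpha,\tau$ lies in $U$, then
$$|u(\alpha)-z|+|u(\tau)-z|=|u(\alpha)-u(\tau)|\le w(\alpha)+w(\tau),$$
so one of them lies in $S$. We may therefore define two modules.

- The module $A$ is generated by the $q$-cells in $U\cup S$, with relations $\partial\tau$ for $\tau\in U\setminus S$. Its times are given by $f_a$.
- The module $B$ is generated by the $q$-cells in $U^c\cup S$, with relations $\partial\tau$ for $\tau\in U^c\setminus S$. Its times are given by $f_{a+\mu}$.

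Since $f_a\le f_{a+\mu}\le f_a+\mu$, sending each cell to itself defines the diagram of Definition 2, with $M=M(f_a)$ and $M'=M(f_{a+\mu})$.

For both $\iota$ and $\iota'$, every generator of the target has a copy in the source that is born at the same time. Both maps are thus surjective. To pass from the presentation of the source to that of the target, we add two kinds of relations. For each $q$-cell in $S$, we identify its two copies as soon as both exist. For each $(q+1)$-cell $\tau\in S$, we impose $\partial\tau$ at its time in the target, written in the earlier copies. All other relations are already present at the correct times. Each kernel is therefore generated by $|S|$ elements, and we have a slide of length $\mu$ and defect $|S|$.

A cell $\alpha$ belongs to $S$ for a set of parameters $z$ of length at most $2w(\alpha)$. Hence $\sum|S|\mu\le2V(u)$, and Lemma 5 with $\varepsilon=\|u\|_\infty$ proves (9).

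For (10), let $g'=\max(f-\lambda,\min(g,f+\lambda))$. This function is monotone, with $\|g'-f\|_\infty\le\lambda$ and $V(g'-f)\le V(u)$. Apply (9) to $f,g'$, and Theorems 1 and 2 to $g',g$. ∎

### 4.4 Smooth functions

Let $X$ be $[0,1]^d$ or a closed smooth Riemannian manifold of dimension $d$. We write $C^s$ for the Hölder space $C^{m,s-m}$ with $m=\lceil s\rceil-1$. For integer $s$, the Sobolev space $W^{s,1}$ contains every $W^{s,p}$ with $p\ge1$. Constants may now depend on $X$ and $s$. Put
$$\theta=\frac{s-d}{s-1}.$$

**Theorem 7.** *Let $s>d$ and $u=g-f$.*

*(a) If $s$ is an integer and $f,g$ have norm at most $L$ in $W^{s,1}(X)$, then*
$$d_{k_\sigma}(D_f,D_g)\le\frac C\sigma\Big(L^{1-\theta}\Big(\int_X|\nabla u|\Big)^{\theta}+N_\sigma(D_f)\|u\|_\infty\Big).$$

*(b) If $f,g$ have norm at most $L$ in $C^s(X)$, then*
$$d_{k_\sigma}(D_f,D_g)\le\frac C\sigma\Big(L^{1-\theta}\int_X|\nabla u|^{\theta}+N_\sigma(D_f)\|u\|_\infty\Big).$$

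*In both cases $D_f,D_g\in\mathcal D$ and $N_\sigma(D_f)\le CL/\sqrt\sigma$.*

In the proof, polynomial patches take the place of cells. By the Nash–Tognoli theorem [18, Ch. 14], a closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. We may thus assume that $X\subset\mathbb R^N$ is semialgebraic and carries the induced metric, since this affects only the constants. A *ball* is a set $B(x,t)=\{y\in X:|y-x|\le t\}$ with $x\in X$.

**Definition 4.** A *patchwork* $\mathcal P$ is a finite family of pairs $(B_i,P_i)$, where the balls $B_i$ cover $X$ and the $P_i$ are polynomials on $\mathbb R^N$ of degree less than $s$. It has *overlap* $\kappa$ if each ball meets at most $\kappa$ of the balls. Its diagram $D_{\mathcal P}$ is that of the function $x\mapsto\min\{P_i(x):x\in B_i\}$. For a function $\varphi$, put
$$\operatorname{err}(\mathcal P,\varphi)=\sum_i\sup_{B_i}|\varphi-P_i|.$$
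For real numbers $c_i$, let $\mathcal P^c$ be the patchwork with polynomials $P_i+c_i$.

**Lemma 8.** *The following hold with $C=C(X,s,\kappa)$.*

*(i) If the union of two patchworks $\mathcal P,\mathcal P'$ has overlap $\kappa$, then for every bounded $\varphi$,*
$$d_{W,1}(D_{\mathcal P},D_{\mathcal P'})\le C\big(\operatorname{err}(\mathcal P,\varphi)+\operatorname{err}(\mathcal P',\varphi)\big).$$

*(ii) If $\mathcal P$ has overlap $\kappa$, then*
$$d_{k_\sigma}(D_{\mathcal P},D_{\mathcal P^c})\le\frac C\sigma\Big(\sum_{B_i\cap B_j\ne\emptyset}|c_i-c_j|+\min(\|c\|_\infty,\sqrt\sigma)\,N_\sigma(D_{\mathcal P})\Big).$$

Appendix A derives this lemma from (P2) and Lemma 5.

*Proof of Theorem 7.* **Step 1: local approximation.** There is $t_0>0$ such that every ball $B=B(x,t)$ with $t\le t_0$ has coordinates in which it is convex, has diameter at most $2t$, and contains a Euclidean ball of radius $ct$. For the cube, use the given coordinates. For a manifold, project orthogonally to the tangent space at $x$. These charts and their inverses have uniformly bounded derivatives, and a polynomial in such coordinates is a polynomial on $\mathbb R^N$.

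Let $h=\sum_{j\le s}(|\nabla^jf|+|\nabla^jg|)$ in case (a), and let $h\equiv L$ in case (b). For $\varphi\in\{f,g,u\}$, there is a polynomial $P$ of degree less than $s$ in the coordinates of $B$ with
$$\sup_B|\varphi-P|+t^{1-d}\int_B|\nabla(\varphi-P)|\le Ct^{s-d}\int_Bh.\tag{11}$$
In case (a), this is the standard error estimate for averaged Taylor polynomials [19, Sec. 4.3]. In case (b), it is Taylor's theorem.

Equivalence of norms on polynomials gives $\operatorname{osc}_BP\le Ct^{1-d}\int_B|\nabla P|$, where $\operatorname{osc}=\sup-\inf$. Together with (11), this yields
$$\operatorname{osc}_Bu\le C\int_B\big(t^{s-d}h+t^{1-d}|\nabla u|\big).\tag{12}$$

**Step 2: approximation of the diagram.** Let $\rho\colon X\to(0,t_0]$ be $\frac14$-Lipschitz for the Euclidean distance. Choose a maximal family of disjoint balls $B(x_i,\rho(x_i)/4)$, and let $\mathcal B(\rho)$ consist of the balls $B_i=B(x_i,\rho(x_i))$.

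For each $x\in X$, maximality provides an $i$ with
$$|x-x_i|\le\tfrac14\big(\rho(x)+\rho(x_i)\big)\le\tfrac12\rho(x_i)+\tfrac1{16}|x-x_i|.$$
So $\mathcal B(\rho)$ covers $X$. On each of its balls, $\rho$ is comparable to the radius. Comparing volumes shows that $\mathcal B(\rho)$ is finite, and that $\mathcal B(\rho)\cup\mathcal B(\rho/2)$ has overlap bounded in terms of $X$.

Let $\varphi\in\{f,g\}$. We claim that $D_\varphi\in\mathcal D$, and that every patchwork $\mathcal P_0$ on $\mathcal B(\rho)$ satisfies
$$d_{W,1}(D_{\mathcal P_0},D_\varphi)\le C\Big(\operatorname{err}(\mathcal P_0,\varphi)+\int_X\rho^{s-d}h\Big).\tag{13}$$
For $j\ge1$, let $\mathcal P_j$ consist of the polynomials (11) on the balls of $\mathcal B(2^{-j}\rho)$. Then
$$\operatorname{err}(\mathcal P_j,\varphi)\le C2^{-j(s-d)}\int_X\rho^{s-d}h.$$
By Lemma 8(i), the sum $\sum_{j\ge0}d_{W,1}(D_{\mathcal P_j},D_{\mathcal P_{j+1}})$ is bounded by the right side of (13). The diagrams therefore converge in $\mathcal D$. The functions defined by $\mathcal P_j$ converge uniformly to $\varphi$, so bottleneck stability identifies the limit as $D_\varphi$. This proves the claim.

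Taking $\rho\equiv t_0$ and all polynomials of $\mathcal P_0$ equal to zero gives $\operatorname{Pers}(D_f)\le CL$. Hence $N_\sigma(D_f)\le CL/\sqrt\sigma$.

**Step 3: an estimate for every $\rho$.** Put
$$E(\rho)=\int_X\big(\rho^{s-d}h+\rho^{1-d}|\nabla u|\big).$$
Let $\mathcal P$ consist of the polynomials (11) for $f$ on $\mathcal B(\rho)$, and set $c_i=u(x_i)$. By (12), we have $\sum_i\operatorname{osc}_{B_i}u\le CE(\rho)$. As the overlap is bounded,
$$\operatorname{err}(\mathcal P,f)+\operatorname{err}(\mathcal P^c,g)+\sum_{B_i\cap B_j\neq\emptyset}|c_i-c_j|\le CE(\rho).$$
By (13), both $d_{W,1}(D_f,D_{\mathcal P})$ and $d_{W,1}(D_{\mathcal P^c},D_g)$ are at most $CE(\rho)$. The first bound also gives $N_\sigma(D_{\mathcal P})\le N_\sigma(D_f)+CE(\rho)/\sqrt\sigma$.

Apply Theorem 3 to these two pairs of diagrams, and Lemma 8(ii) to the pair $D_{\mathcal P},D_{\mathcal P^c}$. The triangle inequality gives
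$$d_{k_\sigma}(D_f,D_g)\le\frac C\sigma\big(E(\rho)+N_\sigma(D_f)\|u\|_\infty\big).\tag{14}$$

**Step 4: choice of $\rho$.** For (a), take the constant $\rho=t_0\big(\|\nabla u\|_{L_1}/2L\big)^{1/(s-1)}$. Then $E(\rho)\le CL^{1-\theta}\|\nabla u\|_{L_1}^\theta$. If $\nabla u=0$, let $\rho$ tend to zero.

For (b), fix a large constant $\Lambda=\Lambda(X,s)$, let $0<\eta\le t_0$, and put
$$a(y)=\Big(\frac{|\nabla u(y)|}{\Lambda L}\Big)^{1/(s-1)},\qquad\rho(x)=\max\Big\{\eta,\ \max_{y\in X}\big(a(y)-\tfrac14|x-y|\big)\Big\}.$$
For large $\Lambda$ we have $a\le t_0$, so $\rho$ is admissible. Since $\rho\ge a$, we get $E(\rho)\le CL\int\rho^{s-d}$.

By Vitali's covering lemma, there are disjoint balls $B(y_j,a_j)$, with $a_j=a(y_j)>0$, such that every ball $B(y,a(y))$ of positive radius meets one of them with $a(y)\le2a_j$. If $\rho(x)>\eta$, then some $y$ satisfies $|x-y|\le4a(y)$ and $\rho(x)\le a(y)$. Thus $x\in B(y_j,11a_j)$ and $\rho(x)\le2a_j$ for some $j$. Therefore
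$$\int_X\rho^{s-d}\le C\eta^{s-d}+C\sum_ja_j^s.$$

In the coordinates of $B(y_j,a_j)$, the gradient of $u$ is within $CLa_j^{s-1}$ of its Taylor polynomial, with $C$ independent of $\Lambda$. That polynomial has norm $\Lambda La_j^{s-1}$ at $y_j$. By Markov's inequality for polynomials, its norm is at least half its maximum on a subset of measure $ca_j^d$. For large $\Lambda$, it follows that $|\nabla u|\ge La_j^{s-1}$ on this subset. Since $d+(s-1)\theta=s$,
$$a_j^s\le CL^{-\theta}\int_{B(y_j,a_j)}|\nabla u|^\theta.$$
Sum over $j$, insert the result into (14), and let $\eta\to0$. ∎

For $d=1$ we have $\theta=1$, so Theorem 7 is a Lipschitz estimate. One may ask whether the exponent can be raised when $d\ge2$, and whether a better estimate for $d_{W,1}$ could give the same result. Both answers are negative, even if the perturbation is a multiple of one fixed smooth function.

**Theorem 9.** *Let $0\le q<d$ and $s>1$, and fix $\sigma$. There are $z\in C^\infty(X)$ and smooth functions $f_n$, bounded in $C^s(X)$, with the following properties for large $n$.*

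*(i) For suitable $\varepsilon_n\to0$, we have $d_{W,1}(D_{f_n},D_{f_n+\varepsilon_n})\ge c\,\varepsilon_n^{(s-d)/s}$.*

*(ii) If $d\ge2$, then for suitable $\varepsilon_n\to0$, we have $d_{k_\sigma}(D_{f_n},D_{f_n+\varepsilon_nz})\ge c\,\sigma^{-1}\varepsilon_n^{\theta}$.*

*Proof.* Fix a coordinate cube $Q=(0,1)^d$ in $X$ whose first coordinate extends to a smooth function $z$ on $X$. Let $\zeta=-\zeta_1-\zeta_2$, where $\zeta_1,\zeta_2$ are smooth bump functions of height one with compact support in $Q$. We take $\zeta_1$ radial and equal to one on a ball. We take $\zeta_2$ to be a nonincreasing function of the distance to a $q$-sphere inside that ball, supported very close to the sphere. Then $D_\zeta$ contains the point $(-2,-1)$.

Divide $Q$ into $n^d$ equal cubes, place a translate of $n^{-s}\zeta(n\,\cdot)$ in each, and extend by zero. The resulting functions $f_n$ are bounded in $C^s$. Their negative sublevel sets split over the small cubes, so $D_{f_n}$ contains $n^d$ copies of $n^{-s}(-2,-1)$. All coordinates of points in $D_{f_n}$ lie in $[-2n^{-s},0]$.

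For (i), take $\varepsilon_n=3n^{-s}$. Each of these $n^d$ points costs at least $n^{-s}/2$ in any matching.

For (ii), note that $\phi(x)=\ell(x)(\chi(0)+o(1))$ as $x\to0$, and that $\|\chi(0)\|=c/\sigma$ with $c>0$. So for large $n$,
$$\|\Phi_\sigma(D_{f_n})\|\ge c\sigma^{-1}\operatorname{Pers}(D_{f_n})\ge c\sigma^{-1}n^{d-s}.\tag{15}$$
Take $\varepsilon_n=2\|\partial_1\zeta\|_\infty n^{1-s}$, and let $g_t=\varepsilon_nz+tf_n$ for $0\le t\le1$. Then $\partial_1g_t>0$ on $Q$. The vector field $-(f_n/\partial_1g_t)\,\partial_1$ has compact support in $Q$, and its flow $\Psi_t$ satisfies $g_t\circ\Psi_t=g_0$. Hence $D_{g_1}=D_{\varepsilon_nz}$.

By (3), $\|\Phi_\sigma(D_{g_1})\|\le C\sigma^{-1}\varepsilon_n\operatorname{Pers}(D_z)$, and $\operatorname{Pers}(D_z)$ is finite by Theorem 7. For $d\ge2$, this is negligible compared with (15). Finally, $n^{d-s}$ is a constant multiple of $\varepsilon_n^\theta$. ∎

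For integer $s$, the $f_n$ are also bounded in $W^{s,1}$, so the exponent is optimal in both parts of Theorem 7. If $1<s\le d$, then $\theta\le0$, and (ii) rules out any uniform modulus of continuity on bounded sets.

## 5. Evaluation

We now compare the new bounds with those obtained through $d_{W,1}$, and then examine how much room they leave. All comparisons are theoretical.

### 5.1 Comparison to Wasserstein bounds

**Images.** Theorems 1 and 2 give the bound $C\sigma^{-1}\|u\|_{\ell_1}$. The case $\lambda=0$ of (10) recovers it, so Theorem 6 is never worse, up to an absolute constant.

To see that it can be better by an unbounded factor, take $q=0$ and an image $f$ with $n^d$ pixels that alternate between $0$ and $\varepsilon$ in a checkerboard pattern. Add to it the samples of $\varepsilon z$, where $z\colon[0,1]^d\to[3,4]$ is any 1-Lipschitz function. The diagram $D_f$ has about $n^d/2$ copies of $(0,\varepsilon)$, and all values of the perturbed image $g$ are at least $3\varepsilon$. Hence $d_{W,1}(D_f,D_g)\ge c\,\varepsilon n^d$. In contrast, (9) gives
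$$d_{k_\sigma}(D_f,D_g)\le\frac{C_d}\sigma\,\varepsilon n^d\Big(\frac1n+\frac\varepsilon{\sqrt\sigma}\Big).$$
For $\varepsilon\le\sqrt\sigma/n$, this improves on Theorem 1 by a factor of order $n$, even if $d_{W,1}$ is known exactly.

**Smooth functions.** Fix $\sigma$ and $L$, and perturb by $\varepsilon z$ for a fixed smooth $z$. By Theorem 9(i), the best general bound available through $d_{W,1}$ has order $\varepsilon^{(s-d)/s}$. Theorem 7 gives $\varepsilon^{(s-d)/(s-1)}$. For functions with three derivatives on a surface, the exponent rises from $1/3$ to $1/2$.

Theorem 7 also recovers the earlier exponent for arbitrary perturbations. Indeed, the interpolation inequality $\|\nabla u\|_{L_1}\le CL^{1/s}\|u\|_\infty^{1-1/s}$ applies, and $\theta(1-1/s)=1-d/s$. If only $\|u\|_\infty$ is known, this exponent cannot be improved, as (15) shows with $g=0$. The gain therefore concerns perturbations that vary more slowly than the finest oscillations allowed at their amplitude.

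### 5.2 Tightness

Neither term in (9) can be reduced by more than a constant factor. Let $\varepsilon\le\sqrt\sigma$. If $f=0$ and $g$ is the checkerboard above, then $N_\sigma(D_f)=0$, while $\sigma d_{k_\sigma}$ and $V(u)$ both have order $\varepsilon n^d$. If $u\equiv\varepsilon$ and $D_f$ consists of copies of one bar, then $V(u)=0$, and (2) shows that $\sigma d_{k_\sigma}$ has order $\varepsilon N_\sigma(D_f)$.

The square in (4) cannot be replaced by a higher power. The diagrams $\{(0,2\ell)\}$ and $\{(0,\ell),(\ell,2\ell)\}$ have the same Betti curve. By (6),
$$R(x)=\tfrac16\ell(x)^3\big(\partial_1^2\partial_2\phi(0,0)+o(1)\big)\qquad(x\to0),$$
and this derivative is nonzero. So the kernel distance of the two diagrams has exact order $\ell^3$.

Finally, (5) has a qualitative converse, proved in Appendix B.

**Proposition 10.** *Fix $\sigma$. Let $F_n,G_n$ be diagrams in a common bounded region, with uniformly bounded total persistence. Then $d_{k_\sigma}(F_n,G_n)\to0$ if and only if $d_B(F_n,G_n)\to0$ and $\|\beta_{F_n}-\beta_{G_n}\|_\sigma\to0$.*

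Theorem 1 has no such converse. Take $n$ copies of $(0,1/n)$ and $n$ copies of $(1/n,2/n)$. Their Wasserstein distance is $1$, while their kernel distance tends to zero by (2).

## 6. Conclusion

The scale-space kernel responds to short bars mainly through a smoothed Betti curve, and this curve is more stable than the diagram is in the 1-Wasserstein distance. This yields a total variation bound on all finite complexes and the optimal Hölder exponent for smooth data.

Theorems 6 and 7 use the kernel only through (3), (5) and 1-Wasserstein stability. These hold for any additive feature map whose summand $\phi$ vanishes on the diagonal and is bounded together with its first two derivatives, because (6) then gives $\|\nabla R\|\le C\min(1,\ell)$. Both theorems thus extend to such maps, with $\sigma=1$ and constants depending on $\phi$. We have not optimized the constants, and doing so would matter for numerical robustness certificates.

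## References

[1] J. Reininghaus, S. Huber, U. Bauer, R. Kwitt. A stable multi-scale kernel for topological machine learning. CVPR 2015; arXiv:1412.6821.

[2] H. Adams et al. Persistence images: a stable vector representation of persistent homology. arXiv:1507.06217.

[3] M. Carrière, M. Cuturi, S. Oudot. Sliced Wasserstein kernel for persistence diagrams. arXiv:1706.03358.

[4] P. Bubenik. A Hilbert space embedding of persistence diagrams and barcodes. arXiv:2608.08858.

[5] V. Divol, T. Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. J. Appl. Comput. Topol. 5, 2021.

[6] G. Kusano, K. Fukumizu, Y. Hiraoka. Kernel method for persistence diagrams via kernel embedding and weight factor. arXiv:1706.03472.

[7] V. Divol, W. Polonik. On the choice of weight functions for linear representations of persistence diagrams. arXiv:1807.03678.

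[8] D. Cohen-Steiner, H. Edelsbrunner, J. Harer, Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. Found. Comput. Math. 10, 2010.

[9] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347.

[10] D. Perez. Euler and Betti curves are stable under Wasserstein deformations of distributions of stochastic processes. arXiv:2211.12384.

[11] P. Skraba, K. Turner. Wasserstein stability for persistence diagrams. arXiv:2006.16824.

[12] D. Cohen-Steiner, H. Edelsbrunner, J. Harer, D. Morozov. Persistent homology for kernels, images, and cokernels. SODA 2009.

[13] Y. Yomdin. Global bounds for the Betti numbers of regular fibers of differentiable mappings. Topology 24, 1985.

[14] Y. Mileyko, S. Mukherjee, J. Harer. Probability measures on the space of persistence diagrams. Inverse Problems 27, 2011.

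[15] U. Bauer, M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. J. Comput. Geom. 6, 2015.

[16] F. Chazal, V. de Silva, M. Glisse, S. Oudot. *The Structure and Stability of Persistence Modules.* Springer, 2016.

[17] P. Hajłasz. Sobolev spaces on an arbitrary metric space. Potential Anal. 5, 1996.

[18] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[19] S. Brenner, L. R. Scott. *The Mathematical Theory of Finite Element Methods.* 3rd ed., Springer, 2008.

## Appendix A. Proof of Lemma 8

Compact semialgebraic sets can be triangulated simultaneously [18, Sec. 9.2], so excision and the Mayer–Vietoris sequence apply to them. We say that a family of sets has *bounded complexity* if it is a Boolean combination of boundedly many polynomial inequalities of bounded degree in $(x,t)$. No restriction is placed on the coefficients.

**Counting bars.** Let $Z'_t\subset Z_t$ be increasing families of compact sets of bounded complexity. We first check that $H_*(Z_t,Z'_t)$ has boundedly many bars.

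Hardt's theorem [18, Sec. 9.3] says that a semialgebraic family is topologically trivial over each piece of a finite semialgebraic partition of its parameter space. Apply it with $t$ and all coefficients as parameters. It follows that the Betti numbers of $Z_t$ are bounded, and that $\mathbb R$ splits into boundedly many points and intervals over which $Z_t$ is trivial.

For $t<t'$ in one such interval, let $Y=\{(x,r):t\le r\le t',\ x\in Z_r\}$. Both end fibers include into $Y$ as homotopy equivalences. The projection $Y\to Z_{t'}$ is a left inverse of one of these inclusions, so it is a homotopy equivalence too. Composing it with the other inclusion shows that $Z_t\subset Z_{t'}$ is a homotopy equivalence. Thus $H_*(Z_t)$ has boundedly many bars. The same holds for $Z'_t$, and by (P1) for the pair.

Now consider a union of $n$ such families $Z^1_t,\dots,Z^n_t$, each of which can meet only a bounded set of the others, independent of $t$. Add them one at a time. By excision, step $j$ has relative homology
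$$H_*\Big(Z_t^j,\ Z_t^j\cap\bigcup_{i<j}Z_t^i\Big),$$
and this pair has bounded complexity. By (P1), the homology of the union has at most $Cn$ bars.

Write $Z^i_t=\{x\in B_i:P_i(x)\le t\}$. The sublevel sets of a patchwork are $\mathcal P_t=\bigcup_iZ^i_t$, so its module has finitely many bars.

**Proof of (i).** Suppose first that $c$ has a single nonzero entry $c_i>0$. By excision,
$$H_*(\mathcal P_t,\mathcal P^c_t)=H_*(Z^i_t,Z^i_t\cap\mathcal P^c_t).$$
This module has at most $C$ bars. Each has length at most $c_i$, because $\mathcal P_t\subset\mathcal P^c_{t+c_i}$. The long exact sequence and (P2) give $d_{W,1}(D_{\mathcal P},D_{\mathcal P^c})\le Cc_i$. Raising the patches one at a time, we obtain
$$d_{W,1}(D_{\mathcal P},D_{\mathcal P^c})\le C\sum_ic_i\qquad\text{whenever }c\ge0.\tag{16}$$

Let $\varepsilon_i$ and $\varepsilon'_j$ be the errors of the individual patches of $\mathcal P$ and $\mathcal P'$ with respect to $\varphi$. In the patchwork $\mathcal P\cup\mathcal P'$, raise each patch $(B'_j,P'_j)$ by
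$$\varepsilon'_j+\max\{\varepsilon_i:B_i\cap B'_j\ne\emptyset\}.$$
The raised polynomial is at least $P_i$ on $B_i\cap B'_j$, so the resulting function is that of $\mathcal P$. By (16) and the bound on the overlap,
$$d_{W,1}(D_{\mathcal P\cup\mathcal P'},D_{\mathcal P})\le C\Big(\sum_i\varepsilon_i+\sum_j\varepsilon'_j\Big).$$
Exchange the roles of $\mathcal P$ and $\mathcal P'$, and use the triangle inequality.

**Proof of (ii).** Consider the offsets $\min(c_i,a)$ as $a$ runs through the values of $c$ in increasing order. The first offset is constant and translates the module. Each later step raises all patches in some index set $J$ by the same amount $\mu$.

Let $U_t$ be the union of the current sublevel sets of the patches in $J$, and let $W_t$ be the corresponding union for the remaining patches. The step replaces $U_t\cup W_t$ by $U_{t-\mu}\cup W_t$. Inclusions give the diagram of Definition 2, with summands $H_q(U_t)$ and $H_q(W_t)$.

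By Mayer–Vietoris, $\ker\iota$ is a quotient of $H_q(U_t\cap W_t)$, and $\operatorname{coker}\iota$ is a submodule of $H_{q-1}(U_t\cap W_t)$. The same holds for $\iota'$ with $U_{t-\mu}\cap W_t$.

Let $n$ be the number of pairs $i\in J$, $j\notin J$ with $B_i\cap B_j\neq\emptyset$. Each of the two intersections is a union of $n$ families of bounded complexity, and each family meets at most $\kappa^2$ of the others. By the count above, the step is a slide of length $\mu$ and defect at most $Cn$.

A pair $i,j$ is separated by $J$ during steps of total length $|c_i-c_j|$. Therefore
$$\sum n\mu\le\sum_{B_i\cap B_j\ne\emptyset}|c_i-c_j|,$$
and Lemma 5 with $\varepsilon=\|c\|_\infty$ completes the proof. ∎

## Appendix B. Proof of Proposition 10

One direction follows from (5) and the inequality $N_\sigma\le\operatorname{Pers}/\sqrt\sigma$.

Conversely, assume that $d_{k_\sigma}(F_n,G_n)\to0$, and put $\nu_D=\sum_{x\in D}\ell(x)\delta_x$. The measures $\nu_{F_n},\nu_{G_n}$ have bounded mass and are supported in a fixed compact subset of $\Omega$. It suffices to prove the conclusion along any subsequence on which they converge weakly, say to $\nu$ and $\nu'$.

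The map $\phi/\ell$ extends continuously to the diagonal, where it equals $\chi$. Hence $\int(\phi/\ell)\,d(\nu-\nu')=0$ in $L_2(\Omega)$. The antisymmetric extension of this function to $\mathbb R^2$ is the Gaussian convolution of the compactly supported distribution
$$\varphi\longmapsto\int\frac{\varphi(b,e)-\varphi(e,b)}{e-b}\,d(\nu-\nu')(b,e),$$
where the integrand is extended continuously to the diagonal. Taking Fourier transforms shows that this distribution vanishes.

Test it on $\varphi=(e-b)\zeta$, with $\zeta$ a symmetric polynomial. This gives $\int\zeta\,d(\nu-\nu')=0$. Symmetric polynomials separate the points of $\Omega$, so $\nu=\nu'$ by the Stone–Weierstrass theorem.

For $\psi$ as in Definition 1, we have $\int\beta_D\psi=\int\bar\psi\,d\nu_D$, where $\bar\psi(b,e)$ is the mean of $\psi$ on $[b,e]$. The functions $\bar\psi$ are uniformly bounded and uniformly Lipschitz. Weak convergence is uniform on such a family, so $\|\beta_{F_n}-\beta_{G_n}\|_\sigma\to0$.

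Off the diagonal, the counting measures of $F_n$ and $G_n$ converge to the same locally finite counting measure. Choose $\varepsilon>0$ such that the limit has no bar of length exactly $\varepsilon$. For large $n$, the bars of $F_n$ and $G_n$ longer than $\varepsilon$ can be matched bijectively, with displacements tending to zero. Match all other bars to the diagonal. Since $\varepsilon$ can be arbitrarily small, $d_B(F_n,G_n)\to0$. ∎
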